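# TRADING HONEST CLIENTS FOR ACCURACY IN BYZANTINE-RESILIENT FEDERATED BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a fraction $\delta$ of Byzantine clients and heterogeneity $\zeta^2$, no federated bilevel algorithm can guarantee a squared hypergradient below order $\delta\zeta^2$. This measure treats two failures alike: following the attackers, and weighting the honest clients unevenly. We separate them by asking how accurately the server can solve *some* bilevel problem built from honest clients only, if it may give up the weight of $r$ honest clients per attacker. When $(1+r)\delta$ is below a constant, the optimal asymptotic error is
$$\Theta\left(\frac{\delta\zeta^2}{1+r}\Big(1-\frac rp\Big)_+^2\right),$$
where $p$ is the upper-level dimension and the lower-level dimension $q\ge p$ is arbitrary. A single-loop algorithm attains this error on nonconvex problems for $r\le p/2$. At $r=p$ the error is zero, even without a bound on heterogeneity, and zero error is possible if and only if $\delta<1/(p+1)$. In contrast, an algorithm that must also return the lower-level and auxiliary variables needs $\delta<1/(p+2q+1)$.

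## 1 INTRODUCTION

In federated bilevel optimization, clients jointly tune an upper-level variable $x\in X\subset\mathbb R^p$ through a shared lower-level model $y\in\mathbb R^q$. In hyperparameter tuning, $p$ may be a handful while $q$ is in the millions. Client $i$ holds losses $f_i$ and $g_i$, and every probability vector $w$ over the clients defines a problem
$$\min_{x\in X}\ \Phi_w(x)=\sum_i w_if_i(x,y_w(x)),\qquad y_w(x)=\arg\min_{y\in\mathbb R^q}\sum_i w_ig_i(x,y).\tag{1}$$

Suppose that $b=\delta n$ of the $n$ clients are Byzantine. Li, Song and Cao (henceforth Li et al.) take $w$ to be uniform on the honest clients. They show that the optimal asymptotic error is $\Theta(\delta(\zeta_f^2+\zeta_g^2))$, where $\zeta_f$ and $\zeta_g$ measure heterogeneity at the two levels.

An error of this size is compatible with two very different outcomes. The output may solve (1) exactly for a slightly different weighting of the honest clients, as it would if a few had gone offline. Or the attackers may have moved it to a point that no honest weighting would choose. We therefore ask: *(i) How much of the asymptotic error remains when the honest clients may be slightly reweighted? (ii) When can it be removed completely, and does the lower-level dimension matter?*

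The second question is specific to the nested structure. The hypergradient is nonlinear in $w$, so the honest hypergradients form a nonconvex set. Linearity returns if one treats $x$, $y$ and an auxiliary variable as a single unknown, but the dimension then grows to $p+2q$.

Our contributions are as follows.

- **Lower bounds.** We lower-bound the error for every amount of reweighting. We also show that, in high dimension, an algorithm that is optimal in the sense of Li et al. gains at most a constant factor from any reweighting (Theorem 1).
- **A single-loop algorithm.** Plain averaging, with a lifetime budget for each client, reduces the error to $\mathcal O(\delta\zeta^2/(1+r))$ on nonconvex problems. Giving up any fixed fraction of the clients yields $\mathcal O(\delta^2\zeta^2)$ (Theorem 2).
- **Zero error, independently of $q$.** If $n>(p+1)b$, giving up the weight of $pb$ honest clients removes the error. Both numbers are optimal (Theorem 3).
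- **The whole trade-off.** We match the lower bound in the remaining range, including its quadratic vanishing at $r=p$ (Theorem 4 and Corollary 2).

### 1.1 RELATED WORK

**Asymptotic error under heterogeneity.** The single-level error $\Theta(\delta\zeta^2)$ is due to Karimireddy et al. (2022) and Allouah et al. (2023). Shi et al. (2025) and Ruan et al. (2026) refine the complexity and error bounds. Murata et al. (2024) obtain a factor $\delta^2$ under a stronger bound on each individual client's heterogeneity. Abbas et al. (2024) and Li et al. treat bilevel problems. These works all fix the uniform honest objective.

**Convex validity.** In vector agreement, an output inside the honest convex hull in $\mathbb R^d$ requires $n>(d+1)b$ (Mendes et al., 2015). Xiang & Vaidya (2016) and Cambus et al. (2026) study relaxations. Cambus & Melnyk (2023) show that exact convex validity conflicts with approximating the honest mean. Theorem 1(c) quantifies a conflict of this kind for approximate validity, using a related construction.

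**Tools from other work.** Our updates follow SOBA (Dagréou et al., 2022). Removing clients according to cumulative statistics goes back to Alistarh et al. (2018). Individual budgets on squared norms appear in the privacy accounting of Feldman & Zrnic (2021). Section 6 uses Huber's estimator, which underlies centered clipping (Karimireddy et al., 2021). Lemma 1 is a fixed-point version, with capped weights, of the Euclidean case of the topological central point theorem (Karasev, 2012). Similar dimension counts give the existence of voting equilibria (Greenberg, 1979; Schofield, 1984).

The closest work is Su & Vaidya (2015), who introduced the goal of optimizing a convex combination of honest losses. They achieve it exactly for scalar convex single-level problems, with weights that correspond to $p=r=1$ below. To our knowledge, the dependence of the error on $r$ has not been published even for one level, and the bilevel question has not been posed.

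## 2 PRELIMINARIES

### 2.1 PROBLEM STATEMENT

The unknown honest set $\mathcal H$ has size $N=n-b$, where $1\le b<n/2$. The set $X$ is compact and convex, and $\Pi_X$ is the projection onto it. Let $\Delta(S)$ denote the probability vectors supported on $S\subseteq[n]$. A set used as a subscript stands for the uniform weights on it.

**Definition 1 (reweighted error).** For a real $r\ge0$ with $(1+r)\delta<1$ and a set $S$ of size $N$, let
$$W_r(S)=\Big\{w\in\Delta(S):\ \max_i w_i\le\frac1{N-rb}\Big\}.$$
With the stationarity residual $R_w(x)=\|x-\Pi_X(x-\nabla\Phi_w(x))\|$, define
$$\mathrm{err}_r(x)=\min_{w\in W_r(\mathcal H)}R_w(x)^2,\qquad \mathrm{err}_*(x)=\min_{w\in\Delta(\mathcal H)}R_w(x)^2 .$$

Attackers receive weight zero, and both levels use the same weights. When $rb$ is an integer, $W_r(\mathcal H)$ is the convex hull of the uniform weightings that omit $rb$ honest clients. The case $r=0$ is the criterion of Li et al., in projected form. The server returns only $\hat x\in X$, since a witnessing $w$ may depend on $\mathcal H$.

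### 2.2 ASSUMPTIONS

We impose the regularity and heterogeneity conditions of Li et al. on $X\times\mathbb R^q$, for the honest clients.

**Assumption 1 (Lipschitz continuity).** We have $\|\nabla_yf_i\|\le C_f$. The gradient $\nabla f_i$ is $L_f$-Lipschitz, and $\nabla g_i$, $\nabla^2_{xy}g_i$, $\nabla^2_{yy}g_i$ are $L_g$-Lipschitz.

**Assumption 2 (strong convexity).** Each $g_i$ is $\mu$-strongly convex in $y$.

**Assumption 3 (dissimilarity).** At every point, the mean squared deviation of $\nabla f_i$ from its honest average is at most $\zeta_f^2$. For each of $\nabla_yg_i$, $\nabla^2_{xy}g_i$, $\nabla^2_{yy}g_i$, it is at most $\zeta_g^2$.

Let $Z\subset\mathbb R^q$ be the centered ball of radius $\rho=C_f/\mu$. In each round the server broadcasts $u=(x,s)$, where $s=(y,z)\in\mathbb R^q\times Z$. An honest client returns
$$D_i(u)=\big(\nabla_xf_i+\nabla^2_{xy}g_i\,z,\ \ \nabla_yg_i,\ \ \nabla^2_{yy}g_i\,z+\nabla_yf_i\big).$$
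Attackers return arbitrary vectors, chosen adaptively. Honest replies are exact except in Remark 3.

Write $D_w=\sum_iw_iD_i$, and define $f_w,g_w$ likewise. Let $s_w(x)=(y_w(x),z_w(x))$, where $z_w=-[\nabla^2_{yy}g_w]^{-1}\nabla_yf_w\in Z$ is evaluated at $(x,y_w(x))$. Implicit differentiation gives
$$D_w(x,s_w(x))=(\nabla\Phi_w(x),0,0).\tag{2}$$
Each honest $D_i$ is Lipschitz with constant $\ell=2(L_f+(1+\rho)L_g)$. Assumption 3 implies
$$\frac1N\sum_{i\in\mathcal H}\|D_i(u)-D_{\mathcal H}(u)\|^2\le\zeta^2:=2\zeta_f^2+(1+4\rho^2)\zeta_g^2.\tag{3}$$
We take $\zeta>0$. For a vector $G=(G_x,G_y,G_z)$, define
$$\mathrm{Step}(s,G)=\big(y-G_y/\ell,\ \Pi_Z(z-G_z/\ell)\big).$$
The letter $C$ and all asymptotic notation hide constants that depend only on $C_f,L_f,L_g,\mu$.

## 3 LOWER BOUNDS FOR THE REWEIGHTED ERROR

In this section $X$ is the unit ball, $q\ge p$, and $0<\zeta_0:=\zeta_f+\zeta_g\le1/2$. An *instance* consists of an attack and a problem satisfying Assumptions 1–3 with $C_f=L_g=\mu=1$ and $L_f=2$. The bounds hold for randomized algorithms with unlimited communication. Proofs are in Appendix A.

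**Theorem 1.** *Every algorithm has the following properties.*

*(a) If $(1+r)\delta\le1/2$, then on some instance*
$$\mathbb E\,\mathrm{err}_r(\hat x)\ge\frac{\delta\zeta_0^2}{8(1+r)}\Big(1-\frac rp\Big)_+^2 .$$

*(b) If $r<p$, then $\mathbb E\,\mathrm{err}_r(\hat x)\ge c$ on some instance. If $n\le(p+1)b$, then $\mathbb E\,\mathrm{err}_*(\hat x)\ge c$ on some instance. Here $c>0$ does not depend on the algorithm.*

*(c) Let $\Lambda\ge1$ and $17\Lambda\le\min\{p,1/\delta\}$. If $\mathbb E\,\mathrm{err}_0(\hat x)\le\Lambda\delta\zeta_0^2$ on every instance, then on some instance*
$$\mathbb E\,\mathrm{err}_*(\hat x)\ge\frac{\delta\zeta_0^2}{272\,\Lambda}.$$

**Remark 1.** Optimal resilience in the sense of Li et al. means $\Lambda=\mathcal O(1)$. Once $p$ and $1/\delta$ exceed a constant, part (c) shows that attackers can force any such algorithm to have error $\Omega(\delta\zeta_0^2)$ against *all* honest weightings simultaneously.

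**Proposition 1 (returning the lower level).** *Let $\zeta_f,\zeta_g>0$. Suppose an algorithm returns $(\hat x,\hat y)$, and its error is the squared distance to the pairs $(x,y_w(x))$ with $R_w(x)=0$ and $w$ allowed. Then Theorem 1(b) holds with $p+q$ in place of $p$. For triples $(x,y_w(x),z_w(x))$, it holds with $p+2q$.*

## 4 SINGLE-LOOP ALGORITHM WITH CLIENT BUDGETS

### 4.1 DESCRIPTION OF BUDGET-FEDBI

Clipping limits an attacker's effect in each round, but it changes the honest weights from round to round. There is then no fixed objective on which to make progress. We instead limit each client's deviation *summed over the whole run*. Few honest clients can exceed this limit, so the objective rarely needs to change.

**Algorithm 1 (Budget-FedBi).** Set $\bar r=\max\{r,1\}$ and $\tau^2=4\zeta^2/(\bar r\delta)$. Start from any $u^0=(x^0,s^0)$. For $k=0,\dots,K-1$:

1. Broadcast $u^k$, receive $D_1^k,\dots,D_n^k$, and compute their coordinate-wise median $M^k$.
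2. Let $A_k=\{i:\sum_{j\le k}\|D_i^j-M^j\|^2\le K\tau^2\}$, and let $G^k$ be the average of $D_i^k$ over $A_k$.
3. Set $x^{k+1}=\Pi_X(x^k-\eta G_x^k)$ and $s^{k+1}=\mathrm{Step}(s^k,G^k)$.

Return $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$.

One budget covers all three blocks of a client's message, so the three updates use the same clients. The messages are those of BR-FedBi (Li et al.), and the server stores one extra scalar per client.

### 4.2 CONVERGENCE ANALYSIS

Define
$$\Gamma=\max_{w\in W_r(\mathcal H)}\Big(\max_X\Phi_w-\min_X\Phi_w\Big)+\|s^0-s_{\mathcal H}(x^0)\|^2+\zeta^2 .$$

**Theorem 2.** *Suppose Assumptions 1–3 hold and $(1+\bar r)\delta\le1/2$. There is a step size $\eta$, depending only on $C_f,L_f,L_g,\mu$, such that under every attack*
$$\mathbb E\,\mathrm{err}_r(\hat x)\le C\,\frac{(1+r)^2\,\Gamma}{K}+C\,\frac{\delta\zeta^2}{1+r}.$$
*The witnessing weights can be taken uniform on at least $N-rb$ honest clients.*

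**Corollary 1.** *As $K\to\infty$, the same output satisfies both*
$$\mathbb E\,\mathrm{err}_r(\hat x)=\mathcal O\Big(\frac{\delta\zeta^2}{1+r}\Big)\qquad\text{and}\qquad\mathbb E\,\mathrm{err}_0(\hat x)=\mathcal O\big((1+r)\delta\zeta^2\big).$$

**Remark 2.** The first bound matches Theorem 1(a) for $r\le p/2$, and the pair of bounds matches Theorem 1(c). Proofs are in Appendix C.

**Remark 3 (sampling noise).** Suppose the squared errors of the honest replies, averaged over clients and rounds, are at most $\epsilon_0\le\zeta^2$. If Algorithm 1 is run with $2\zeta$ in place of $\zeta$, Theorem 2 holds for that run with an additional term $C\epsilon_0$. For unbiased oracles of variance $\sigma^2$, Markov's inequality gives this event with probability $1-\nu$ using batches of size $\mathcal O(1+\sigma^2/(\nu\epsilon_0))$.

## 5 ACHIEVING ZERO ASYMPTOTIC ERROR

### 5.1 DESCRIPTION OF COALITION-FEDBI

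By Proposition 1, a method whose shared state $(x,y,z)$ converges to an exact honest solution needs $n>(p+2q+1)b$. One might instead aggregate the clients' local solutions in $\mathbb R^p$, but staying in their honest convex hull is not enough.

For example, let $X$ be the unit disk, and let
$$f_i=\tfrac12\|x\|^2-\langle x,(\cos y,\sin y)\rangle,\qquad g_i=\tfrac12(y-2\pi i/n)^2 .$$
The local solutions are the $n$-th roots of unity. For $n>3b$, the origin lies in the convex hull of any $N$ of them. Yet $R_w(0)=1$ for every $w$.

The following lemma uses continuity in $w$ in place of linearity.

**Lemma 1.** *Let $n>(p+1)b$, and let $P:X\times\Delta([n])\to X$ be continuous. There is a point $\hat x\in X$ such that, for every set $S$ of size $N$, some $v\in W_p(S)$ satisfies $P(\hat x,v)=\hat x$. The same holds with $W_p(S)$ replaced by the vectors in $\Delta(S)$ having at most $p+1$ nonzero entries.*

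Attackers need not answer continuously, or even consistently. The server therefore builds $P$ by interpolating a finite table, in such a way that honest weights read only honest entries.

**Algorithm 2 (Coalition-FedBi).** Fix $\omega>0$ and integers $m,J\ge1$. Take a finite $\omega$-net $\mathcal N\subset X$ and the partition of unity $\theta_\xi(x)\propto(2\omega-\|x-\xi\|)_+$ for $\xi\in\mathcal N$.

1. For each $\xi\in\mathcal N$ and each multiset $I$ of $m$ clients, start from $s^0=0$. For $j=0,\dots,J$, broadcast $(\xi,s^j)$ and set
$$G^j=\frac1m\sum_{i\in I}D_i^j,\qquad s^{j+1}=\mathrm{Step}(s^j,G^j).\tag{4}$$
Record $T(\xi,I)=\Pi_X(\xi-G_x^J)$.
2. Define $P(x,v)=\sum_\xi\theta_\xi(x)\,\mathbb E\,T(\xi,I)$, where $I$ consists of $m$ independent draws from $v$.
3. Return a point $\hat x$ given by Lemma 1.

Whatever the attackers send, $P$ is continuous in $x$, polynomial in $v$, and takes values in $X$. Hence Step 3 is well defined.

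### 5.2 CONVERGENCE ANALYSIS

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $n>(p+1)b$. There are finite numbers $V,Y$, depending only on $X$ and the honest losses, such that under every attack*
$$\mathrm{err}_p(\hat x)\le C\Big(\omega^2+\frac{V^2}m+Y^2e^{-\mu J/(2\ell)}\Big).\tag{5}$$
*In particular, the error tends to zero as $\omega\to0$ and $m,J\to\infty$.*

The proof is in Appendix D. By Theorem 1(b), neither $r=p$ nor $n>(p+1)b$ can be improved. For example, one hyperparameter can be tuned with zero asymptotic error under any honest majority, for a model of any size, by giving up the weight of $b$ honest clients.

**Remark 4 (cost).** Algorithm 2 uses $|\mathcal N|\binom{n+m-1}{m}(J+1)$ rounds, and Step 3 is an exhaustive search. It establishes the threshold but is not efficient. If any mixture of $p+1$ honest clients is acceptable, the second part of Lemma 1 needs only multisets with at most $p+1$ distinct members. For fixed $p$, we then reach $\mathrm{err}_*\le\epsilon$ in a number of rounds polynomial in $n$, $1/\epsilon$, $V$, $\log(2+Y)$ and $\operatorname{diam}X$.

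## 6 THE OPTIMAL TRADE-OFF

### 6.1 INCORPORATING HUBER AGGREGATION

It remains to treat $p/2\le r<p$. In this section $\tau=\zeta/\sqrt{p\delta}$, and $\mathrm{clip}$ is the projection onto the centered ball of radius $\tau$. Let $\mathrm{Hub}(D_1,\dots,D_n)$ be any solution $t$ of $\sum_i\mathrm{clip}(t-D_i)=0$. A solution exists because the left side is the gradient of a coercive convex function.

In Algorithm 2, replace the average in (4) by
$$G^j=\frac\lambda m\sum_{i\in I}D_i^j+(1-\lambda)\,\mathrm{Hub}(D_1^j,\dots,D_n^j),\qquad\lambda=\Big(\frac{2r}p-1\Big)\frac{N-pb}{N-rb}.\tag{6}$$
The first term can exclude the attackers, at the cost of $pb$ clients. The second costs at most $pb/2$ clients and leaves the attackers a bounded effect.

### 6.2 CONVERGENCE ANALYSIS

**Theorem 4.** *Suppose Assumptions 1–3 hold, $p/2\le r<p$, and $p\delta\le c_0:=\mu^2/(384\ell^2)$. There are finite $V,Y$, independent of the attack and of $\omega,m,J$, such that Algorithm 2 with (6) satisfies*
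$$\mathrm{err}_r(\hat x)\le C\Big(\omega^2+\frac{V^2}m+Y^2e^{-\mu J/(2\ell)}\Big)+C\,\frac{\delta\zeta^2}p\Big(1-\frac rp\Big)^2 .$$

The asymptotic error of a method is the supremum over instances of $\limsup\mathbb E\,\mathrm{err}_r(\hat x)$ as its number of rounds grows.

**Corollary 2.** *In the setting of Section 3, if $(1+r)\delta\le c_0/2$, the optimal asymptotic error is*
$$\Theta\left(\frac{\delta(\zeta_f^2+\zeta_g^2)}{1+r}\Big(1-\frac rp\Big)_+^2\right).$$

*Proof.* Theorem 1(a) uses a fixed finite family of instances, so it also bounds the asymptotic error. For the upper bound, use Theorem 2 when $r\le p/2$, Theorem 4 when $p/2<r<p$, and Theorem 3 when $r\ge p$. ∎

## 7 CONCLUSION

The error $\delta(\zeta_f^2+\zeta_g^2)$ is the endpoint $r=0$ of a trade-off between accuracy and even weighting. The error first falls like $1/(1+r)$, which a single loop achieves, and then vanishes at $r=p$, however large the lower-level model is. Our analysis uses a compact upper-level domain, and the algorithms of Sections 5 and 6 rely on exhaustive search. We do not know whether zero error with nearly uniform weights can be reached efficiently.

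## REFERENCES

- M. Abbas et al. Byzantine-resilient bilevel federated learning. IEEE SAM, 2024.
- D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
- Y. Allouah et al. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.
- P. Calamai, J. Moré. Projected gradient methods for linearly constrained problems. Math. Programming, 1987.
- M. Cambus, D. Melnyk. Centroid approximation with multidimensional approximate agreement protocols. arXiv:2306.12741, 2023.
- M. Cambus, D. Melnyk, T. Milentijević, S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887, 2026.
- M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.
- V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
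- J. Greenberg. Consistent majority rules over compact sets of alternatives. Econometrica, 1979.
- R. Karasev. A topological central point theorem. Topology Appl., 2012. arXiv:1011.1802.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
- S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
- Y. Li, S. Song, X. Cao. Single-loop Byzantine-resilient federated bilevel optimization.
- H. Mendes, M. Herlihy, N. Vaidya, V. Garg. Multidimensional agreement in Byzantine systems. Distributed Computing, 2015.
- T. Murata et al. Simple minimax optimal Byzantine robust algorithm for nonconvex objectives with uniform gradient heterogeneity. ICLR, 2024.
- B. Ruan, X. Wang, Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.
- N. Schofield. Social equilibrium and cycles on compact sets. J. Economic Theory, 1984.
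- Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
- L. Su, N. Vaidya. Byzantine multi-agent optimization: Part I. arXiv:1506.04681, 2015.
- Z. Xiang, N. Vaidya. Relaxed Byzantine vector consensus. OPODIS, 2016.

## A LOWER BOUNDS (THEOREM 1 AND PROPOSITION 1)

Given $t_1,\dots,t_n\in\mathbb R^p$, write $t_w=\sum_iw_it_i$ and set
$$f_i=\tfrac12\|x\|^2-\langle x,\ \zeta_ft_i+y_{1:p}\rangle,\qquad g_i=\tfrac12\|y-\zeta_g(t_i,0)\|^2 .$$
The assumptions hold whenever $\frac1N\sum_{i\in\mathcal H}\|t_i\|^2\le1$. We have $\nabla\Phi_w(x)=x-\zeta_0t_w$, so
$$R_w(x)=\|x-\Pi_X(\zeta_0t_w)\|.$$
Each attacker follows the protocol with its own $f_i,g_i$. The law of $\hat x$ therefore does not depend on which clients are honest.

### A.1 PROOF OF PART (a)

We may assume $r<p$. Let $d=\min\{p,\lfloor2r\rfloor+1\}$. Then $d>r$ and $(d+1)b\le n$. Choose unit vectors $e_0,\dots,e_d\in\mathbb R^p$ with pairwise inner products $-1/d$, so that they sum to zero.

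Take disjoint groups $B_0,\dots,B_d$ of $b$ clients. Put $t_i=\varrho e_j$ on $B_j$, where $\varrho^2=N/(db)$, and put $t_i=0$ elsewhere. In scenario $j$ the honest set is $\mathcal H_j=[n]\setminus B_j$, on which the $t_i$ have second moment one.

Let $w\in W_r(\mathcal H_j)$. The clients with $t_i=0$ carry weight at most $(N-db)/(N-rb)$. The others therefore carry at least $(d-r)b/N$, and
$$\langle e_j,t_w\rangle\le-\frac{\varrho(d-r)b}{dN}\le-\Big(1-\frac rd\Big)\sqrt{\frac\delta d}.\tag{7}$$
Also $\|t_w\|^2\le N/(N-rb)\le2$, so $\zeta_0t_w\in X$. In scenario $j$ we thus have
$$\sqrt{\mathrm{err}_r(\hat x)}\ge\langle e_j,\hat x\rangle+\zeta_0(1-r/d)\sqrt{\delta/d}.$$
Some $j$ has $\mathbb E\langle e_j,\hat x\rangle\ge0$. For this $j$, Jensen's inequality gives $\mathbb E\,\mathrm{err}_r(\hat x)\ge\delta\zeta_0^2(1-r/d)^2/d$. Finally, $d\le2(1+r)$ and $1-r/d\ge\frac12(1-r/p)$. ∎

### A.2 PROOF OF PART (b) AND PROPOSITION 1

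If $n>(p+1)b$ and $r<p$, repeat the construction with $d=p$ and $\varrho=1$. Then $\zeta_0t_w\in X$ for all $w$, and the first inequality of (7) gives error at least $\zeta_0^2\delta^2(1-r/p)^2$.

If $n\le(p+1)b$, partition all clients into $p+1$ possibly empty groups of size at most $b$. Put $t_i=e_j$ on group $j$, again with $d=p$. In scenario $j$, the attackers are any $b$ clients that include group $j$. Every honest $w$ has $\langle e_j,t_w\rangle=-1/p$. Hence $\mathbb E\,\mathrm{err}_r\ge\mathbb E\,\mathrm{err}_*\ge\zeta_0^2/p^2$ in some scenario.

For Proposition 1, take these configurations in dimension $p+2q$, scale them by $\min\{\zeta_f,\zeta_g\}$, and write $t_i=(t_i^x,t_i^y,t_i^z)$. Let
$$f_i=\tfrac12\|x-t_i^x\|^2-\langle t_i^z,y\rangle,\qquad g_i=\tfrac12\|y-t_i^y\|^2 .$$
The assumptions hold, and the unique stationary triple for $w$ is $t_w$. The same argument applies. For pairs, use dimension $p+q$ and set $t_i^z=0$. ∎

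### A.3 PROOF OF PART (c)

Let $d=\lceil16\Lambda\rceil\le17\Lambda$. Choose $e_1,\dots,e_d\in\mathbb R^p$ with Gram matrix $\frac12(I+\mathbf 1\mathbf 1^\top)$. The dual basis $e_1^*,\dots,e_d^*$ of their span has Gram matrix $2(I-\mathbf 1\mathbf 1^\top/(d+1))$. Hence each $e_j^*$ has norm at most $\sqrt2$, and so does $\phi=\sum_je_j^*$.

Take disjoint groups $B_1,\dots,B_d$ of size $b$. Put $t_i=\varrho e_j$ on $B_j$, where $\varrho^2=N/((d-1)b)$, and put $t_i=0$ elsewhere. Let $\epsilon_*$ be the largest value of $\mathbb E\,\mathrm{err}_*(\hat x)$ over the scenarios $\mathcal H_j=[n]\setminus B_j$.

Projection onto $X$ only rescales a vector. So $\langle e_j^*,\Pi_X(\zeta_0t_w)\rangle=0$ for all $w\in\Delta(\mathcal H_j)$, and therefore $\mathbb E\langle e_j^*,\hat x\rangle\le\sqrt{2\epsilon_*}$ for every $j$.

On the other hand, $\zeta_0t_{\mathcal H_1}\in X$ and $\langle\phi,t_{\mathcal H_1}\rangle=\sqrt{(d-1)b/N}\ge\sqrt{d\delta/2}$. The hypothesis on $\mathrm{err}_0$ gives
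$$\zeta_0\sqrt{2\Lambda\delta}\ \ge\ \mathbb E\langle\phi,\ \zeta_0t_{\mathcal H_1}-\hat x\rangle\ \ge\ \zeta_0\sqrt{d\delta/2}-d\sqrt{2\epsilon_*}.$$
Since $\Lambda\le d/16$, this yields $\epsilon_*\ge\delta\zeta_0^2/(16d)\ge\delta\zeta_0^2/(272\Lambda)$. ∎

## B GENERAL LEMMAS

Let $a=\mu/\ell\le1/2$ and $|s|=(2/a)\|y\|+\|z\|$. Then $\|s\|\le|s|\le(3/a)\|s\|$, and
$$|\mathrm{Step}(s,G)-\mathrm{Step}(s,G')|\le(3/\mu)\|G-G'\|.\tag{8}$$
Call a map $F$ *regular* if $F=D_w+\beta$, where $w\in\Delta(\mathcal H)$ and $\beta$ is $(a\mu/12)$-Lipschitz. Regular maps are $2\ell$-Lipschitz.

**Lemma 2 (lower-level contraction).** *Suppose Assumptions 1 and 2 hold and $F$ is regular. For each $x$, the map $s\mapsto\mathrm{Step}(s,F(x,s))$ has a unique fixed point $s_F(x)$. Put $h_F(x)=F_x(x,s_F(x))$.*

*(i) For all $s$ and $G$,*
$$|\mathrm{Step}(s,G)-s_F(x)|\le(1-a/4)|s-s_F(x)|+(3/\mu)\|G-F(x,s)\|.$$

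*(ii) For every regular $F'$ and all $x,x'\in X$,*
$$|s_{F'}(x')-s_F(x)|+\|h_{F'}(x')-h_F(x)\|\le C\big(\|x'-x\|+\|(F'-F)(x,s_F(x))\|\big).$$

*(iii) If $F$ agrees at $(x,s_F(x))$ with $D_{w'}$ for some $w'\in\Delta(\mathcal H)$, then $s_F(x)=s_{w'}(x)$ and $h_F(x)=\nabla\Phi_{w'}(x)$.*

*Proof.* Suppose first that $\beta=0$. The new $y$ is $(1-a)$-Lipschitz in $y$. The new $z$ is $(1-a)$-Lipschitz in $z$ and $1$-Lipschitz in $y$. So the map contracts $|\cdot|$ by the factor $1-a/2$, and the same is true for constant $\beta$. By (8), a general $\beta$ adds at most $a/4$ to this factor. Banach's theorem and (8) give the fixed point and (i).

For (ii), apply (i) to $F'$ and $x'$, with $s=s_F(x)$ and $G=F(x,s)$. Since $\mathrm{Step}(s,G)=s$,
$$|s-s_{F'}(x')|\le\frac{12}{a\mu}\|F(x,s)-F'(x',s)\|.$$
Both bounds now follow from the Lipschitz continuity of $F'$.

For (iii), $s_F(x)$ is a fixed point of the map associated with $D_{w'}$. By (2), so is $s_{w'}(x)$. Uniqueness and (2) finish the proof. ∎

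**Lemma 3.** *Suppose Assumptions 1–3 hold, $(1+r)\delta\le1/2$, and $w\in W_r(\mathcal H)$. Then $\|D_w-D_{\mathcal H}\|^2\le2r\delta\zeta^2\le\zeta^2$ everywhere. Consequently, $\mathrm{err}_0(x)\le2\,\mathrm{err}_r(x)+Cr\delta\zeta^2$.*

*Proof.* By the Cauchy–Schwarz inequality and (3),
$$\Big\|\sum_{i\in\mathcal H}\big(w_i-\tfrac1N\big)(D_i-D_{\mathcal H})\Big\|^2\le\Big(N\sum_iw_i^2-1\Big)\zeta^2\le\frac{rb}{N-rb}\zeta^2\le2r\delta\zeta^2 .$$
Lemma 2(ii) gives $\|\nabla\Phi_w-\nabla\Phi_{\mathcal H}\|^2\le Cr\delta\zeta^2$. The last claim follows because $\Pi_X$ is nonexpansive. ∎

## C CONVERGENCE ANALYSIS FOR BUDGET-FEDBI (THEOREM 2)

### C.1 AGGREGATION ERROR

**Lemma 4.** *In every run there are sets $\mathcal H\supseteq S_0\supseteq\dots\supseteq S_{K-1}$ of size at least $N-rb$, changing at most $\bar r^2$ times, such that $e^k=G^k-D_{S_k}(u^k)$ satisfies*
$$\frac1K\sum_k\|e^k\|^2\le\frac{100\,\delta\zeta^2}{\bar r}.$$

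*Proof.* In round $k$, all maps are evaluated at $u^k$.

**Few honest clients are removed.** We have $\delta\le1/4$. In each coordinate, at least $n/2-b\ge N/3$ honest values therefore lie weakly on each side of the median. Those on the side away from the honest mean are at least as far from that mean as the median is. Hence $\|M^k-D_{\mathcal H}\|^2\le3\zeta^2$, and
$$\sum_{i\in\mathcal H}\|D_i^k-M^k\|^2\le4N\zeta^2.\tag{9}$$
Summing over $k$ shows that at most $4N\zeta^2/\tau^2\le\bar rb$ honest clients ever exceed their budget. So $H_k=A_k\cap\mathcal H$ has size at least $N-\bar rb\ge n/2$.

**The attackers have little total effect.** We have
$$G^k-D_{H_k}=\frac1{|A_k|}\sum_{i\in A_k\setminus\mathcal H}\big[(D_i^k-M^k)+(M^k-D_{H_k})\big].$$
By (9), $\|M^k-D_{H_k}\|^2\le8\zeta^2$. Thus
$$\|G^k-D_{H_k}\|^2\le\frac8{n^2}\Big(b\sum_{i\in A_k\setminus\mathcal H}\|D_i^k-M^k\|^2+8b^2\zeta^2\Big).$$
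Each attacker's terms sum to at most $K\tau^2$ over the rounds in which it is active. Using $\bar r\delta\le1/2$, we obtain
$$\frac1K\sum_k\|G^k-D_{H_k}\|^2\le8\delta^2(\tau^2+8\zeta^2)\le\frac{64\,\delta\zeta^2}{\bar r}.\tag{10}$$

**The reference set changes rarely.** Let $S_{-1}=\mathcal H$. Set $S_k=S_{k-1}$ if $|S_{k-1}\setminus H_k|\le b/\bar r$, and set $S_k=H_k$ otherwise. Each change removes more than $b/\bar r$ clients, so there are fewer than $\bar r^2$ changes. If $r\le1$ there are none. In all cases $|S_k|\ge N-rb$.

Moreover,
$$D_{H_k}-D_{S_k}=-\frac1{|H_k|}\sum_{i\in S_k\setminus H_k}(D_i-D_{S_k}),\qquad\sum_{i\in S_k}\|D_i-D_{S_k}\|^2\le N\zeta^2 .$$
The Cauchy–Schwarz inequality gives $\|D_{H_k}-D_{S_k}\|^2\le4\delta\zeta^2/\bar r$. Combining this with (10) by Minkowski's inequality gives the constant $(8+2)^2$. ∎

### C.2 LOWER-LEVEL CONVERGENCE

Let $E_k=|s^k-s_{S_k}(x^k)|$ and $d^k=x^{k+1}-x^k$. Lemma 2(i), Lemma 2(ii) and Lemma 3 give
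$$E_{k+1}\le(1-a/4)E_k+C\big(\|e^k\|+\|d^k\|+\zeta\,\mathbf 1\{S_{k+1}\ne S_k\}\big),\qquad E_0^2\le C\Gamma.$$
Square this using $((1-c)E+t)^2\le(1-c)E^2+t^2/c$ with $c=a/4$, and sum over $k$. For a constant $C_1$ independent of $\eta$,
$$\sum_kE_k^2\le C_1\Big(\bar r^2\Gamma+\sum_k\|e^k\|^2+\sum_k\|d^k\|^2\Big).\tag{11}$$

### C.3 PROOF OF THEOREM 2

By Lemma 2(ii), every honest $\nabla\Phi_w$ is Lipschitz on $X$ with a common constant $L\le C$. Choose
$$\eta=\min\Big\{1,\ \frac1{2L},\ \frac1{\ell\sqrt{8C_1}}\Big\}.$$
By (2), $\|G_x^k-\nabla\Phi_{S_k}(x^k)\|\le\ell E_k+\|e^k\|$. The projection gives $\langle G_x^k,d^k\rangle\le-\|d^k\|^2/\eta$. Smoothness and Young's inequality then yield
$$\Phi_{S_k}(x^{k+1})\le\Phi_{S_k}(x^k)-\frac{\|d^k\|^2}{4\eta}+\eta\ell^2E_k^2+\eta\|e^k\|^2 .$$
There are at most $2\bar r^2$ intervals on which $S_k$ is constant. On each, the function values telescope to at most $\Gamma$. Hence
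$$\frac1{4\eta}\sum_k\|d^k\|^2\le2\bar r^2\Gamma+\eta\ell^2\sum_kE_k^2+\eta\sum_k\|e^k\|^2 .$$
Substitute (11) and use $\eta\ell^2C_1\le1/(8\eta)$. This bounds $\sum_k\|d^k\|^2$, and then also $\sum_kE_k^2$, by $C(\bar r^2\Gamma+\sum_k\|e^k\|^2)$.

For $x\in X$ and any vector $g$, the function $\eta\mapsto\|x-\Pi_X(x-\eta g)\|/\eta$ is nonincreasing (Calamai & Moré, 1987, Lemma 2.2). Since $\eta\le1$,
$$R_{S_k}(x^k)\le\|d^k\|/\eta+\ell E_k+\|e^k\|.$$
The uniform weights on $S_k$ belong to $W_r(\mathcal H)$. Squaring, averaging over $k$, and applying Lemma 4 proves Theorem 2. Corollary 1 follows from Lemma 3. ∎

For Remark 3, the empirical variance of the noisy honest replies has time average at most $(\zeta+\sqrt{\epsilon_0})^2\le4\zeta^2$. The first two steps of Lemma 4 use only this time average. Replacing the noisy mean over $H_k$ by $D_{H_k}$ adds an error whose mean square is at most $2\epsilon_0$. The rest of the proof is unchanged.

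## D CONVERGENCE ANALYSIS FOR COALITION-FEDBI (THEOREMS 3 AND 4)

### D.1 PROOF OF LEMMA 1

For each set $S$ of size $N$, let
$$X_S=\{x\in X:\ P(x,v)=x\text{ for some }v\in W_p(S)\}.$$
This set is compact, since it is the projection of a compact set.

Suppose that the sets $X_S$ have no common point. Their complements then form an open cover of a $p$-simplex containing $X$. By the Lebesgue number lemma, this simplex has a triangulation with the following property: each vertex $t$ has a set $S_t$ such that all simplices containing $t$ avoid $X_{S_t}$.

For each simplex $\sigma$ of the triangulation, of any dimension, let $T_\sigma$ be the intersection of the sets $S_t$ over its vertices. There are at most $p+1$ vertices, so
$$|T_\sigma|\ge n-(p+1)b=N-pb>0 .$$
At the barycenter of $\sigma$, define $v$ to be the uniform distribution on $T_\sigma$. Extend $v$ affinely over the barycentric subdivision. The resulting map is continuous.

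Every $x\in X$ is a convex combination of the barycenters of a chain $\{t\}=\sigma_0\subset\dots\subset\sigma_p$. Each $T_{\sigma_j}$ is contained in $S_t$, and $W_p(S_t)$ is convex. Hence $v(x)\in W_p(S_t)$. But $x\in\sigma_p$, so $x\notin X_{S_t}$.

Therefore $x\mapsto P(x,v(x))$ is a continuous self-map of $X$ with no fixed point. This contradicts Brouwer's theorem.

For the second statement, define $X_S$ using the sparse vectors, and place a point mass on any member of $T_\sigma$ at each barycenter. Then $v(x)$ is supported on at most $p+1$ members of $S_t$, and the same contradiction follows. ∎

### D.2 AGGREGATION ERROR OF THE HUBER RULE

**Lemma 5.** *Under the hypotheses of Theorem 4, there is a map $Q(u)$, independent of the attack, with the following properties.*

*(i) Whatever the attackers send at $u$, $\|\mathrm{Hub}-Q(u)\|\le3\delta\tau$.*

*(ii) $Q(u)=D_{c(u)}(u)$ for some $c(u)\in W_{p/2}(\mathcal H)$.*

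*(iii) $Q-D_{\mathcal H}$ is $(a\mu/12)$-Lipschitz.*

*Proof.* Let $\gamma=p\delta=\zeta^2/\tau^2$, so that $\delta\le\gamma\le a^2/384<1/16$. Fix $u$ and put
$$\Psi(t)=\frac1N\sum_{i\in\mathcal H}\mathrm{clip}(t-D_i),\qquad\mathrm{ex}(t)=t-\mathrm{clip}(t).$$
The map $\mathrm{clip}$ is monotone. The map $\mathrm{ex}$ is $1$-Lipschitz, with $\|\mathrm{ex}(t)\|=(\|t\|-\tau)_+\le\|t\|^2/(4\tau)$. In particular, $\|\Psi(D_{\mathcal H})\|\le\gamma\tau/4$.

Let $\mathcal B$ be the ball of radius $\tau/2$ about $D_{\mathcal H}$. Call an honest client *central* if $D_i\in\mathcal B$. By (3), at most a fraction $4\gamma$ of the honest clients are not central. Central clients are not clipped when $t\in\mathcal B$, so $\Psi$ is $\frac12$-strongly monotone on $\mathcal B$. Monotonicity along rays from $D_{\mathcal H}$ gives
$$\|\Psi(t)\|\ge\tau/4-\gamma\tau/4>\tau/8\qquad\text{for }t\notin\mathcal B.$$
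So $\Psi$ has exactly one zero $Q(u)$. It lies in $\mathcal B$ and satisfies $\|Q-D_{\mathcal H}\|\le\gamma\tau/2$.

(i) Each attacker contributes a vector of norm at most $\tau$, so $\|\Psi(\mathrm{Hub})\|\le b\tau/N<\tau/8$. Hence $\mathrm{Hub}\in\mathcal B$, and $\|\mathrm{Hub}-Q\|\le2b\tau/N\le3\delta\tau$.

(ii) The equation $\Psi(Q)=0$ says that $Q$ is the average of the honest $D_i$ with weights proportional to $\tilde c_i=\min\{1,\tau/\|D_i-Q\|\}$. We have $1-\tilde c_i\le\|D_i-Q\|^2/(4\tau^2)$, so
$$\sum_{i\in\mathcal H}(1-\tilde c_i)\le\frac N4\Big(\gamma+\frac{\gamma^2}4\Big)\le\frac{pb}2 .$$
The normalized weights are therefore at most $1/(N-pb/2)$.

(iii) The same equation gives $\beta:=Q-D_{\mathcal H}=\frac1N\sum_{i\in\mathcal H}\mathrm{ex}(Q-D_i)$. Clients that are central at both $u$ and $u'$ contribute zero at both points. Thus
$$\|\beta(u)-\beta(u')\|\le8\gamma\big(\|\beta(u)-\beta(u')\|+2\ell\|u-u'\|\big).$$
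It follows that $\beta$ is Lipschitz with constant $32\gamma\ell\le a\mu/12$. ∎

### D.3 PROOF OF THEOREMS 3 AND 4

For $v\in\Delta(\mathcal H)$, let $F^v=\lambda D_v+(1-\lambda)Q$ and $\chi=3(1-\lambda)\delta\tau$. For Theorem 3, take $\lambda=1$, $F^v=D_v$ and $\chi=0$. That case uses neither Lemma 5 nor Assumption 3.

Each $F^v$ is regular. Write $s(x,v)$ and $h(x,v)$ for the objects given by Lemma 2. By Lemma 2(ii), they are continuous on the compact set $X\times\Delta(\mathcal H)$. The following quantities are therefore finite:
$$Y=\max_{x,v}|s(x,v)|,\qquad V^2=\max_{x,v}\sum_iv_i\big\|(D_i-D_v)(x,s(x,v))\big\|^2 .$$

**Honest table entries are accurate.** Let $I$ contain only honest clients, and let $v_I$ be its empirical distribution. Then $\|G^j-F^{v_I}(\xi,s^j)\|\le\chi$ in every round. Iterating Lemma 2(i) gives
$$\|G_x^J-h(\xi,v_I)\|\le C\big(Ye^{-aJ/4}+\chi\big).\tag{12}$$

**Interpolation is accurate at honest weights.** Let $v\in\Delta(\mathcal H)$ and draw $I$ from $v$. Then $I$ is honest with probability one. At the point $(x,s(x,v))$, independence gives $\mathbb E\|D_{v_I}-D_v\|^2\le V^2/m$. For $\|\xi-x\|\le2\omega$, Lemma 2(ii) therefore yields
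$$\mathbb E\|h(\xi,v_I)-h(x,v)\|\le C\big(\omega+V/\sqrt m\big).$$
Together with (12) and the nonexpansiveness of $\Pi_X$, this shows
$$\big\|P(x,v)-\Pi_X(x-h(x,v))\big\|\le C\big(\omega+V/\sqrt m+Ye^{-aJ/4}+\chi\big).\tag{13}$$

**The output nearly solves an honest problem.** Apply the conclusion of Lemma 1 to $S=\mathcal H$. Some $v\in W_p(\mathcal H)$ has $P(\hat x,v)=\hat x$. Put $\hat u=(\hat x,s(\hat x,v))$ and $w=\lambda v+(1-\lambda)c(\hat u)$, with $w=v$ when $\lambda=1$.

Then $F^v(\hat u)=D_w(\hat u)$, so Lemma 2(iii) gives $h(\hat x,v)=\nabla\Phi_w(\hat x)$. The left side of (13) at $(\hat x,v)$ is exactly $R_w(\hat x)$. For $\lambda=1$, this proves Theorem 3. Using the second part of Lemma 1 instead proves the claim in Remark 4.

**The weights satisfy the cap.** For Theorem 4, let $\alpha=2r/p-1$. Then
$$\lambda=\alpha\,\frac{N-pb}{N-rb},\qquad1-\lambda=(1-\alpha)\,\frac{N-pb/2}{N-rb}\le4\Big(1-\frac rp\Big).$$
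Since $v\in W_p(\mathcal H)$ and $c(\hat u)\in W_{p/2}(\mathcal H)$, every $w_i$ is at most $(\alpha+1-\alpha)/(N-rb)$. Hence $w\in W_r(\mathcal H)$.

Finally, $\chi\le12(1-r/p)\,\zeta\sqrt{\delta/p}$. Squaring (13) proves Theorem 4. ∎
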